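\documentclass[10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}

\begin{document}
\begin{frontmatter}
\title{The Exact Limit of Fisher's Dimension Reduction with Many Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper determines how much class separation a supervised linear reduction can retain when the dimension $p$, the sample size $n$ and the number of classes $K$ grow proportionally. The classes are Gaussian, the between-class covariance has fixed rank, and the within-class covariance is any unknown well-conditioned matrix. The answer is the largest solution of an explicit matrix equation. No procedure exceeds it in the worst case over rotations, and a polynomial-time spectrally filtered LDA attains it without knowing either covariance. It is nonzero exactly when a chi-square divergence between two spectral measures exceeds $\lim K/(n-K)$. For the spiked model this threshold has a closed form. Small spikes can be exploited even when $p>n$, and they also give the least favourable covariance for prescribed Fisher eigenvalues.
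\end{abstract}
\end{frontmatter}

\section{Introduction}

Linear discriminant analysis (LDA) \cite{fisher} is often used to compress labeled data into a few features. In face and speaker recognition there are many classes and few observations per class. The within-class scatter $S_w$ and the between-class scatter $S_b$ are then both dominated by sampling noise.

Large-dimensional random matrix theory describes this noise precisely and predicts the performance of a given algorithm. Here it is used to find the best performance of any algorithm.

The statistical problem is as follows. We observe $n_k$ vectors from $N(m_k,\Sigma)$ in $\R^p$ for $k=1,\dots,K$. Put $n=\sum n_k$, $\bar m=\sum n_km_k/n$ and $\Sigma_b=\sum n_k(m_k-\bar m)(m_k-\bar m)^T/n$. We seek a matrix $W$ with few columns for which Fisher's criterion
\begin{equation}\label{eq:crit}
\tr\{(W^T\Sigma W)^{-1}W^T\Sigma_bW\}
\end{equation}
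is large. The classical choice consists of the leading eigenvectors of $S_w^{-1}S_b$.

Earlier work follows two lines. The first keeps the classical method and lets $K$ grow. Through its equivalence with canonical correlation analysis, its phase transition is known from \cite{bhpz} and its estimation error from \cite{bg}. Johnstone and Onatski \cite{jo} analyze tests based on its eigenvalues. This method needs $p<n-K$, and it is affine equivariant, so it cannot profit from the shape of $\Sigma$.

The second line modifies the sample spectrum, with theory mostly for two classes. It includes ridge regularization \cite{friedman}, optimization over families of shrinkers \cite{serd,lolas}, classifiers for the spiked model \cite{sifaou}, and principal components of $S_w+\gamma S_b$ \cite{niu}; see \cite{lms} for regression. Our starting point is the spectrally-corrected and regularized LDA (SRLDA) of Li, Luo, Bai, Zhou and Pu \cite{src}. They propose a multi-class reduction, support it by experiments, and argue that spikes below the bulk matter in practice. They discard these small spikes when $n<p$. Their paper leaves open how good a multi-class reduction can be, and what small spikes contribute to it.

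This paper answers both questions when $K$ is proportional to $n$ and $\Sigma_b$ has fixed rank. Theorems \ref{th:upper} and \ref{th:attain} give the optimal value of \eqref{eq:crit} over all procedures, for general $\Sigma$ and every ratio $p/n$, together with an adaptive method that attains it. Theorem \ref{th:thr} gives the phase transition. Theorems \ref{th:spike} and \ref{th:worst} describe the role of small spikes. To our knowledge, neither the optimal value nor the optimal threshold was known.

Several ideas come from elsewhere. Our filter and threshold have the same form as those for phase retrieval \cite{lal,mdxmw,mlkz}. Matrix-valued spectral methods appear in multi-index and multi-view models \cite{defil,ysl}. In those problems the likelihood is explicit and factorizes, whereas here it involves an integral over the unknown eigenbasis of $\Sigma$; Lemma \ref{lem:key} deals with this. The iteration in our proofs is a linear case of vector approximate message passing \cite{vamp}, analyzed by conditioning as in \cite{bolt,vamp}. Its use for studying eigenvectors follows \cite{mdxmw,mtv}.

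Section \ref{sec:2} presents the model and the method. Section \ref{sec:3} states the optimality theorems, Section \ref{sec:4} treats the spiked model, and Section \ref{sec:5} concludes. The longer proofs are in the appendices.

\section{Multi-Class Reduction and the SFLDA Method}\label{sec:2}

Write $\Sigma_b=\Xi\Xi^T$, where $\Xi$ is $p\times d$. Put
\[
\Sigma_t=\Sigma+\Sigma_b,\qquad \Theta=\Xi^T\Sigma^{-1}\Xi,\qquad D=(I+\Theta)^{-1}=I-\Xi^T\Sigma_t^{-1}\Xi .
\]
We measure a reduction $W$, or its column span, by the $d\times d$ matrix
\[
\cI(W)=\Xi^TW(W^T\Sigma W)^{-1}W^T\Xi\preceq\Theta .
\]
Its trace is \eqref{eq:crit}. If $m_k-m_l=\Xi e$, then $e^T\cI(W)e$ is the squared Mahalanobis distance between classes $k$ and $l$ after reduction. Maximizing $\cI$ in the positive semidefinite order therefore maximizes all these distances at once.

Choose $n-1$ orthonormal contrasts of the observations, of which the first $K-1$ are constant on classes. After division by $\sqrt n$ they form a matrix
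\begin{equation}\label{eq:model}
X=(X_b,X_w)=\Xi U^T+\text{noise},\qquad S_b=X_bX_b^T,\quad S_w=X_wX_w^T .
\end{equation}
The noise has independent $N(0,\Sigma/n)$ columns. The matrix $U$ has $d$ orthonormal columns, which lie in the span $E$ of the first $K-1$ coordinates. We write $P_E$ for the projection onto $E$.

Let $G=X^TX=\sum_ix_ie_ie_i^T$ be the spectral decomposition of the Gram matrix. For a $d\times d$ matrix function $\psi$ and a matrix $a$ with $d$ columns, define
\[
\psi[a]=\sum_i e_ie_i^T\,a\,\psi(x_i).
\]
A \emph{filter} is a continuous, piecewise linear, eventually constant function from $[0,\infty)$ to the positive semidefinite $d\times d$ matrices, with finitely many rational knots and rational values at them. Fix an enumeration of the filters, and put $\ell=\lfloor\sqrt n\rfloor$ and $L=\lfloor\log n\rfloor$. The spectrally filtered LDA (SFLDA) has four steps.
\begin{itemize}
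\item Step 1: Multiply $X_b$ on the right by a Haar orthogonal matrix. Set aside $\ell$ columns of $X_b$ and $\ell$ columns of $X_w$. Form $X$, $G$ and $E$ from the other columns.
\item Step 2: For each of the first $L$ filters $R$, compute the $L$ lowest eigenvectors of the symmetric operator $a\mapsto P_ER[a]$ on $E^d$. Break ties uniformly at random.
\item Step 3: Let $\cV\subset\R^p$ be spanned by the columns of $XG^ia$, for these eigenvectors $a$ and $0\le i\le L$.
\item Step 4: Project the reserved columns onto $\cV$, apply the classical Fisher method to them, and return its $d$ leading directions $\widehat W_{SF}$.
\end{itemize}
The method runs in polynomial time and uses only the data and $d$.

\section{The Limit of Fisher's Criterion and Filter Optimization}\label{sec:3}

\begin{assumption}\label{as:1}
$p/n\to J\in(0,\infty)$, $K/n\to\alpha\in(0,1)$, and $d$ is fixed.
\end{assumption}
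We write $\kappa=1-\alpha$. The class sizes are otherwise arbitrary, and $J\ge1$ is allowed.

\begin{assumption}\label{as:2}
The eigenvalues of $\Sigma$ and of $\Xi^T\Xi$ lie in a fixed compact subset of $(0,\infty)$.
\end{assumption}

\begin{assumption}\label{as:3}
There are a probability measure $H$ and a $d\times d$ matrix measure $\Lambda$ such that $p^{-1}\tr f(\Sigma_t)\to\int f\,dH$ and $\Xi^Tf(\Sigma_t)\Xi\to\int f\,d\Lambda$ for all continuous $f$.
\end{assumption}
Under Assumption \ref{as:2}, this always holds along a subsequence. No regularity is imposed on the spectrum or on its alignment with the means. The matrices $\Theta$ and $D$ converge, and we use the same letters for their limits.

For nonreal $z$, let $\omega=\omega(z)$ be the unique solution in the same half-plane of
\begin{equation}\label{eq:mp}
z=\omega+J\int\frac{\omega t}{\omega-t}\,H(dt).
\end{equation}
Define a probability measure $\mu$ and a matrix measure $\nu$ of total mass $I$ by
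\begin{equation}\label{eq:nu}
\int\frac{\mu(dx)}{z-x}=\frac1\omega,\qquad
m_\nu(z):=\int\frac{\nu(dx)}{z-x}=\frac1\omega\Big(I+\int\frac{\Lambda(dt)}{\omega-t}\Big).
\end{equation}
The measure $\mu$ is the limiting spectral distribution of $G$ \cite{silv}. By \cite{sc}, $1/\omega$ extends continuously from the upper half-plane to $(0,\infty)$, where $\mu$ has a continuous density. The \emph{bulk} is the set of $x>0$ where this density is positive.

Lemma \ref{lem:rmt} shows that $\nu$ is the limiting spectral measure of $G$ at $U$, and that $\nu\succeq D\mu$. Write $\nu=\rho\mu+\nu_s$ with $\nu_s$ singular to $\mu$. Then $\rho(0)=D$ if $\mu$ has an atom at zero, and in the bulk
\begin{equation}\label{eq:rho}
\rho(x)=D+\int\frac{|\omega(x)|^2}{|\omega(x)-t|^2}\,\frac{\Lambda(dt)}t .
\end{equation}
The ideal choice in Step 2 will be $R_*=\rho^{-1}$, extended by zero on a $\mu$-null set carrying $\nu_s$. It satisfies
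\begin{equation}\label{eq:Rnu}
0\preceq R_*\preceq I+\Theta,\qquad R_*(x)\,\nu(dx)=\mu(dx)\,I .
\end{equation}
For $S\succeq0$ put
\[
M(S)=\int(R_*+S)^{-1}d\mu,\qquad \cF(S)=M(S)^{-1}-S-I .
\]
Let $\Gamma_*$ be the largest positive semidefinite solution of
\begin{equation}\label{eq:fix}
\Gamma=\cF\Big(\frac\kappa\alpha\,\Gamma\Big).
\end{equation}
It exists by Lemma \ref{lem:F}.

Let $\cP$ be the set of models with the given class sizes and with covariances $(O\Sigma O^T,O\Sigma_bO^T)$ for some orthogonal $O$. Its members are indexed by $(O,U,\bar m)$. At such a member, $\cI$ is computed from $O\Sigma O^T$ and $O\Xi$.

\begin{theorem}\label{th:upper}
Under Assumptions \ref{as:1} to \ref{as:3}, let $\widehat W$ be any sequence of possibly randomized reductions with a fixed number of columns. It may depend on $\cP$. Then for every $\delta>0$,
\[
\sup_{\cP}\ \mathbb P\big(\cI(\widehat W)\preceq\Gamma_*+\delta I\big)\to1 .
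\]
\end{theorem}
\begin{proof}See \ref{app:C}.\end{proof}

If $\widehat W$ is a rotation equivariant function of $(S_w,S_b)$, this probability is constant on $\cP$, so the bound holds at every member. This covers classical and ridge LDA, LDA after principal components, and the SRLDA reduction with any fixed tuning.

\begin{theorem}\label{th:attain}
Under Assumptions \ref{as:1} to \ref{as:3}, $\cI(\widehat W_{SF})\to\Gamma_*$ in probability, uniformly on $\cP$. Hence the optimal limiting value of Fisher's criterion is $\tr\Gamma_*$.
\end{theorem}
\begin{proof}See \ref{app:D}.\end{proof}

Set $\chi=\infty$ if $\nu_s\ne0$, and otherwise
\[
\chi=\sup_{S\succeq0,\ \tr S^2=1}\int\tr\{((\rho-I)S)^2\}\,d\mu .
\]
For $d=1$ this is the chi-square divergence of $\nu$ from $\mu$.

\begin{theorem}\label{th:thr}
Under Assumptions \ref{as:1} to \ref{as:3}, $\Gamma_*\ne0$ if and only if
\[
\chi>\frac\alpha\kappa=\lim\frac K{n-K}.
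\]
\end{theorem}
\begin{proof}See \ref{app:B}.\end{proof}

\section{The Spiked Model with Large and Small Spikes}\label{sec:4}

Let $\Sigma=I+\sum_j\lambda_jv_jv_j^T$, with finitely many $\lambda_j>-1$ of either sign, as in \cite{src}. Then $\Sigma_t-I$ has bounded rank, so $\Lambda=\sum_i\xi_i\xi_i^T\delta_{1+a_i}$ is a finite sum with $\xi_i\ne0$.

\begin{theorem}\label{th:spike}
In the spiked model, $\rho$ is rational on the bulk:
\[
\rho=I+\sum_i\frac{k_i-1}{1+a_i}\,\xi_i\xi_i^T,\qquad k_i(x)=\frac x{(1+a_i)(J+a_i)-a_ix}.
\]
If some $a_i^2\ge J$, then $\chi=\infty$. Otherwise
\[
\chi=\max_{S\succeq0,\ \tr S^2=1}\ \sum_{i,j}\frac{(\xi_i^TS\xi_j)^2}{J-a_ia_j}.
\]
\end{theorem}
\begin{proof}
Here $H=\delta_1$. On the bulk, $\omega=1+\sqrt Je^{i\phi}$ and $x=|\omega|^2=1+J+2\sqrt J\cos\phi$, and $x\mu(dx)/J$ is a semicircle law. Equation \eqref{eq:rho} gives the formula for $\rho$, with $k_i=x/|\omega-1-a_i|^2$. The formula also holds at zero if we set $k_i(0)=0$.

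For $a_i^2<J$ we have
\[
\frac J{|\omega-1-a_i|^2}=\sum_{r\ge0}\Big(\frac{a_i}{\sqrt J}\Big)^r\,\frac{\sin(r+1)\phi}{\sin\phi}.
\]
The orthonormality and the recursion of these Chebyshev polynomials give
\[
\int k_i\,d\mu=1,\qquad \int k_ik_j\,d\mu=1+\frac{(1+a_i)(1+a_j)}{J-a_ia_j}.
\]
This yields $\chi$. If $a_i^2=J$, then $k_i$ has a pole at a square-root edge and $k_i\notin L^2(\mu)$. If $a_i^2>J$, expansion in $\sqrt J/a_i$ gives $\int k_i\,d\mu=J/a_i^2<1$, so $\nu_s\ne0$.
\end{proof}

For example, let $\Sigma=I+\lambda vv^T$ and $\Sigma_b=b\,vv^T$. By Theorems \ref{th:thr} and \ref{th:spike}, a useful feature can be learned exactly when
\[
\alpha(\lambda+b/\alpha)^2+(1-\alpha)\lambda^2>J .
\]
When $\lambda<0$ and $J>1$, the prescription of \cite{src} drops the spike and returns the leading eigenvector of $S_b$. That vector is informative only if $\lambda+b/\alpha>\sqrt{J/\alpha}$ \cite{bgn}, so the term $(1-\alpha)\lambda^2$ is lost. Take $\lambda=-0.99$ as in \cite{src}, $J=1.1$, and 25 observations per class. Then SRLDA needs $b>0.249$, whereas the true threshold is $b\approx0.119$.

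Small spikes also determine the worst case over all covariance matrices. Define
\[
\gamma(\theta)=\frac{\big[(1-J)\theta^2-\frac\alpha\kappa J(1+\theta)^2\big]_+}{\theta+J}.
\]

\begin{theorem}\label{th:worst}
Under Assumptions \ref{as:1} to \ref{as:3}, $\Gamma_*\succeq\gamma(\Theta)$, whether or not $\Sigma$ is spiked. For every $\Theta\succ0$, equality holds in a model with $d$ small spikes. If $J<1$ and $\Theta$ has eigenvalues $\theta_j$, one may take $1+\lambda_j=(1-J)/(1+\theta_j)$.
\end{theorem}
\begin{proof}
Take $\Theta$ diagonal. For $0<t<1$, consider the model with $1+\lambda_j=t/(1+\theta_j)$ and with columns $\sqrt{\theta_j(1+\lambda_j)}\,v_j$ in $\Xi$. It has $\Lambda=t(I-D)\delta_t$. If $J\ge1$, then $\gamma=0$, and in this model $\chi\le t^2/(J-(1-t)^2)$. This tends to zero with $t$, so $\Gamma_*=0$ for small $t$.

Let $J<1$. For any model, $\mu(\{0\})=1-J$, $\rho(0)=D$, and the $\mu$-average of $\rho$ over $(0,\infty)$ is at most $D_1=D+(I-D)/J$. The map $\rho\mapsto(\rho^{-1}+S)^{-1}$ is operator concave and increasing. By Jensen's inequality, $\cF$ can only decrease if $\rho$ is replaced by $D_1$ on $(0,\infty)$, and by monotone iteration so can $\Gamma_*$. The model above with $t=1-J$ has exactly this two-valued $\rho$, because $k_i=1/J$ on the bulk.

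For this $\rho$, the iteration of Lemma \ref{lem:F} stays diagonal. In each coordinate,
\[
\cF(s)=\frac{s(1-J)\theta^2}{J(1+\theta)^2+s(\theta+J)},
\]
and the largest solution of \eqref{eq:fix} is $\gamma(\theta)$.
\end{proof}

For $J<1$, the condition $\gamma(\theta)>0$ reads $\theta/(1+\theta)>\{\alpha J/((1-\alpha)(1-J))\}^{1/2}$. This is the threshold of the classical method \cite{bhpz}. No procedure improves it uniformly, even if $\Sigma$ is known to differ from the identity only by $d$ small spikes of known size.

\section{Conclusion}\label{sec:5}

For Gaussian classes with a between-class covariance of fixed rank, we have shown the following.
\begin{itemize}
\item[(1)] The best separation that a linear reduction can retain is $\Gamma_*$, and one adaptive method attains it for all pairs of classes at once.
\item[(2)] A useful reduction can be learned exactly when $\chi>\lim K/(n-K)$.
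\item[(3)] Small spikes remain useful when $p>n$, and they are least favourable for given Fisher eigenvalues.
\end{itemize}
The results are asymptotic, and the search over filters in Step 2 is designed for the proof. Practical estimation of $R_*$, non-Gaussian data and growing rank are not treated here.

\appendix

\section{An auxiliary model and its spectral limits}\label{app:A}

We work in the following \emph{auxiliary model}. Let $O$ be Haar distributed, and write $\Sigma,\Xi$ for $O\Sigma O^T,O\Xi$. Let $U$ be $n\times d$ with independent $N(0,1/n)$ entries, and let $X=\Xi U^T+\text{noise}$ as in \eqref{eq:model}. Given $(O,U,X)$, let $E$ be uniform among the subspaces of a prescribed dimension that contain the columns of $U$. We use only that $p/n\to J$ and $\dim E/n\to\alpha$.

\begin{lemma}\label{lem:cont}
Let $U_0$ be a uniform orthonormal $d$-frame in a fixed $E$. Let $P,P'$ be random $d\times d$ matrices, independent of $O$, $U_0$ and the noise, with $\E\|P-I\|^2+\E\|P'-I\|^2=O(1/n)$. Then the laws of $(O,U_0,\Xi PU_0^T+\mathrm{noise})$ and $(O,U_0,\Xi P'U_0^T+\mathrm{noise})$ are mutually contiguous.
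\end{lemma}
\begin{proof}
By convexity, both Kullback--Leibler divergences are at most $\frac n2\E\|\Sigma^{-1/2}\Xi(P-P')\|_F^2=O(1)$.
\end{proof}

Model \eqref{eq:model} with uniform $(O,U)$ has $P=I$. Given $E$, the auxiliary model has $P=(U^TU)^{1/2}$. Both keep this form if we delete $O(\sqrt n)$ uniformly random directions of $E$, or directions of $E^\perp$, and renormalize. Statements that hold with probability tending to one therefore transfer between these models when their sizes agree.

In the auxiliary model, Gaussian regression gives
\[
X=\Sigma_t^{1/2}Z,\qquad U=X^T\beta+\varepsilon,\qquad \beta=\Sigma_t^{-1}\Xi .
\]
Here $Z$ has independent $N(0,1/n)$ entries, and $\varepsilon$ has independent $N(0,D/n)$ rows and is independent of $(O,Z)$. Put $\zeta=\varepsilon D^{-1}$, $g_z=(z-G)^{-1}$ and $\tau=n^{-1}\tr$. Arrows denote convergence in probability. For quantities bounded by polynomials in $\|Z\|$ and $\|\varepsilon\|$, this implies convergence in every $L^q$, which we use without comment.

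\begin{lemma}\label{lem:rmt}
(a) For bounded continuous $f$,
\begin{gather*}
\tau f(G)\to\int f\,d\mu,\qquad U^Tf(G)U\to\int f\,d\nu,\\
U^Tf(G)\zeta\to I\int f\,d\mu,\qquad \zeta^Tf(G)\zeta\to D^{-1}\int f\,d\mu .
\end{gather*}
Moreover, $\nu-D\mu$ is a positive measure without an atom at zero.

(b) Let $\mathcal B$ be a compact subset of the bulk. For $z=x+i\eta$ with $x\in\mathcal B$ and $0<\eta\le1$, there is a scalar $h(z)$, continuous in $z$, such that $\|g_z(Z^TZ-h(z))g_zU\|_F$ converges to a limit at most $C_{\mathcal B}/\eta$.
\end{lemma}
\begin{proof}
For small real $s$, the matrix $G+sZ^TZ=Z^T(\Sigma_t+s)Z$ is again a Gram matrix. Let $\Psi(\omega,s)$ be the right side of \eqref{eq:mp} with $t+s$ in place of $t$ in the integrand. For $i=1,2$, take $(\omega_i,s_i)$ such that $\omega_i$ and $\Psi(\omega_i,s_i)$ lie in the same open half-plane. Put $g_i=(\Psi(\omega_i,s_i)-G-s_iZ^TZ)^{-1}$. By \cite{silv}, $\tau g_i\to1/\omega_i$.

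Condition on $O$ and diagonalize $\Sigma_t$, with eigenvalues $t_j$. Changing the sign of a row of $Z$ shows that $\E Zg_1Z^T$ and $\E Zg_1g_2Z^T$ are diagonal. By the Sherman--Morrison formula and concentration of quadratic forms, their $j$th diagonal entries are, up to $o(1)$ uniformly in $j$,
\begin{equation}\label{eq:diag}
\frac1{\omega_1-t_j-s_1}\qquad\text{and}\qquad
\frac{\omega_1\omega_2\,\E\tau(g_1g_2)}{(\omega_1-t_j-s_1)(\omega_2-t_j-s_2)} .
\end{equation}
By the Gaussian Poincar\'e inequality, $\tau(g_1g_2)$ and bounded bilinear forms of these two matrices have variance $O(1/n)$.

Now $U=Z^T\Sigma_t^{-1/2}\Xi+\varepsilon$, with $\varepsilon$ independent of $Z$. The first entry of \eqref{eq:diag} gives
\[
U^Tg_zU\to\frac D\omega+\int\frac{\Lambda(dt)}{t(\omega-t)}=m_\nu(z).
\]
The limits involving $\zeta$ follow from the independence of $\varepsilon$. The measure $\nu-D\mu$ is the limiting spectral measure of $X^T\beta$, and $\|1_{[0,\delta]}(G)X^T\|\le\sqrt\delta$. This proves (a).

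Insert \eqref{eq:diag} into the identity $\tau(g_1^{-1}g_1g_2)=\tau g_2$ and use the definition of $\Psi$. This gives $\tau(g_1g_2)\to1/(\omega_1\omega_2(1-q))$, and hence $\tr U^Tg_1g_2U\to r/(1-q)$, where
\begin{align*}
q&=J\int\frac{(t+s_1)(t+s_2)\,H(dt)}{(\omega_1-t-s_1)(\omega_2-t-s_2)},\\
r&=\frac{\tr D}{\omega_1\omega_2}+\int\frac{\tr\Lambda(dt)}{t(\omega_1-t-s_1)(\omega_2-t-s_2)} .
\end{align*}

For $z$ as in (b), $\omega=\omega(z)$ stays in a compact subset of the upper half-plane. Take $\omega_2=\omega+ws_2$ and $\omega_1=\bar\omega+\bar ws_1$. At $s_1=s_2=0$, equation \eqref{eq:mp} gives $1-q=\eta/\im\omega$, and
\[
\partial_{s_2}q=J\int\frac{t(\omega-tw)}{|\omega-t|^2(\omega-t)}\,H(dt).
\]
The coefficient of $w$ has imaginary part $J\im\omega\int t^2|\omega-t|^{-4}dH$, which is bounded away from zero. So a bounded choice of $w$ makes $\partial_{s_2}q$ and its conjugate $\partial_{s_1}q$ vanish. With this choice, at the origin,
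\[
\partial_{s_1}\partial_{s_2}\frac r{1-q}=\frac{\partial_{s_1}\partial_{s_2}r}{1-q}+\frac{r\,\partial_{s_1}\partial_{s_2}q}{(1-q)^2}=O(\eta^{-2}).
\]
The derivative of $g_2U$ at $s_2=0$ is $g_z(Z^TZ-h)g_zU$, where $h=\frac d{ds}\Psi(\omega+ws,s)|_{s=0}$. For fixed $\eta$, the second derivative near zero is bounded in probability. Comparison with finite differences shows that the squared norm of the first derivative converges to the mixed derivative above.
\end{proof}

\section{The fixed point equation and proof of Theorem \ref{th:thr}}\label{app:B}

\begin{lemma}\label{lem:F}
Let $\Gamma_0=\int R_*\,d\mu-I$.

(a) $\cF$ is continuous, increasing and concave, $0\preceq\cF\preceq\Gamma_0$, and $\cF(S)\succ0$ for $S\succ0$.

(b) The iterates $\Gamma_{t+1}=\cF(\kappa\Gamma_t/\alpha)$ are positive definite and decrease to the largest solution $\Gamma_*$ of \eqref{eq:fix}.

(c) If $A,S\succeq0$ and $\tr A\cF(S)>0$, then $t^{-1}\tr A\cF(tS)$ is strictly decreasing in $t>0$.
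\end{lemma}
\begin{proof}
Continuity follows from $(R_*+S)^{-1}\preceq\rho$. For $e\in\R^d$,
\[
e^T(\cF(S)+I)e=\min_{\int f\,d\mu=e}\int\{f^TR_*f+(f-e)^TS(f-e)\}\,d\mu .
\]
So $\cF$ is increasing, concave and at most $\Gamma_0$. Also $\cF(0)\succeq0$, because $M(0)=\int\rho\,d\mu\preceq I$.

By \eqref{eq:Rnu}, $\Gamma_0=\int(R_*-I)\,\nu(dx)\,(R_*-I)$. If $\Gamma_0e=0$, then $\nu e=\mu e$. By \eqref{eq:nu}, the first moments of $\nu$ and $\mu I$ differ by $\Lambda(\R)\succ0$, so $e=0$. Thus $\Gamma_0\succ0$. For $S\succ0$, boundedness of $R_*$ gives $\cF(tS)\to\Gamma_0$ as $t\to\infty$. Hence $\cF(S)\succeq\cF(tS)/t\succ0$ for large $t$. This proves (a), and (b) follows by monotonicity and continuity.

The function $\tr A\cF(tS)$ is nonnegative, concave, bounded, and analytic for $t>0$. If (c) failed, it would be proportional to $t$ on an interval and hence on $(0,\infty)$. This is impossible for a bounded nonzero function.
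\end{proof}

With $S=\kappa\Gamma/\alpha$, equation \eqref{eq:fix} is equivalent to
\begin{equation}\label{eq:fixS}
M(S)=\kappa(\kappa I+S)^{-1}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:thr}]
If $\nu_s\neq0$, then $M(0)\ne I$, so zero is not a solution. Assume now that $\nu_s=0$.

Suppose $\chi<\infty$ and $S\ne0$ solves \eqref{eq:fixS}. As $t\downarrow0$, $\cF(tS)/t\to\int(\rho-I)S(\rho-I)\,d\mu$. Lemma \ref{lem:F}(c) with $A=S$ gives $\chi\tr S^2>\tr S\cF(S)=(\alpha/\kappa)\tr S^2$.

Conversely, suppose $\chi>\alpha/\kappa$, and put
\[
\Pi(S)=\kappa\log\det(I+S/\kappa)-\int\log\det(I+\rho S)\,d\mu .
\]
By Fatou's lemma, for a suitable $S\succeq0$,
\[
\liminf_{t\downarrow0}2t^{-2}\Pi(tS)\ge\int\tr\{(\rho S)^2\}\,d\mu-\kappa^{-1}\tr S^2>0 .
\]
Since $\rho\succeq D$ and $\kappa<1$, $\Pi$ tends to $-\infty$ at infinity. So $\Pi$ has a maximizer $S\ne0$ on the positive semidefinite cone. There $\Delta=-\nabla\Pi=M(S)-\kappa(\kappa I+S)^{-1}$ satisfies $\Delta\succeq0$ and $\Delta S=0$. For $e\in\ker S$ we have $e^T\Delta e=e^TM(S)e-|e|^2\le0$. Hence $\Delta=0$, and $S$ solves \eqref{eq:fixS}.
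\end{proof}

\section{Proof of Theorem \ref{th:upper}}\label{app:C}

We first show that $P_ER_*[U]-\kappa U$ is nearly orthogonal to every vector computable from $(X,E)$. We then use this relation to bound the part of $U$ that can be estimated.

Fix uniformly bounded filters $R_k\to R_*$, almost everywhere with respect to $\tr\nu$. For a $\sigma$-field $\cG$ and a sequence of random matrices $a$, put
\[
|a|_{\cG}=\limsup_{n\to\infty}\ \sup_F\ (\E|F^Ta|^2)^{1/2},
\]
where $F$ ranges over $\cG$-measurable unit vectors. This seminorm increases with $\cG$. Unless stated otherwise, $\cG=\sigma(X,E)$. We write
\[
a\equiv b\ \text{ if }\ \lim_k|a-b|_{\cG}=0,\qquad
a\approx b\ \text{ if }\ \lim_k\limsup_n\E\|a-b\|^2=0 .
\]
The relation $\approx$ implies $\equiv$. The relation $\equiv$ is preserved by bounded $\cG$-measurable matrices acting on the left and by bounded deterministic matrices acting on the right. In particular it is preserved by $P_E$ and by $a\mapsto\psi_k[a]$ for uniformly bounded $\psi_k$.

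\begin{lemma}\label{lem:key}
$\zeta\equiv R_k[U]$.
\end{lemma}
\begin{proof}
We prove this for the larger $\sigma$-field $\cG=\sigma(X,U,E)$.

\emph{Step 1: integration by parts over rotations.} Given $\cG$, the density of $O$ with respect to Haar measure is proportional to $e^{\mathcal L}$, where
\[
\mathcal L=-\tfrac n2\tr(\Sigma_t^{-1}XX^T)-\tfrac n2\|(U-X^T\beta)D^{-1/2}\|_F^2 .
\]
Let $F,b$ be $\cG$-measurable unit vectors and $\Omega=X(Fb^T-bF^T)X^T$. Let $\partial$ be the derivative along $O\mapsto e^{s\Omega}O$. Then $\partial\Sigma_t^{-1}=\Omega\Sigma_t^{-1}-\Sigma_t^{-1}\Omega$ and $\partial\beta=\Omega\beta$. Using $X^T\beta=U-\varepsilon$, we obtain
\[
\partial\mathcal L=n\,F^T\big(QG-GQ-U\zeta^TG+G\zeta U^T\big)b,\qquad Q=Z^TZ+\zeta D\zeta^T .
\]
Invariance of Haar measure gives $\E[(\partial\mathcal L)^2\mid\cG]=-\E[\partial^2\mathcal L\mid\cG]$. Also $|\partial^2\mathcal L|\le Cn\|\Omega\|_F^2(\|X\|+\|U\|)^2$. Hence $\E(\partial\mathcal L/n)^2=O(1/n)$, uniformly in $F$ and $b$.

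Apply this to the real and imaginary parts of the columns of $g_zU$. Note that $(QG-GQ)g_zU=(z-G)Qg_zU-QU$. By Lemma \ref{lem:rmt}(a), for $z$ and $h$ as in Lemma \ref{lem:rmt}(b),
\begin{equation}\label{eq:comm}
(z-G)(Q-h)g_zU\equiv QU-G\zeta\,m_\nu(z)+U\,C(z),
\end{equation}
with $C(z)$ deterministic and continuous.

\emph{Step 2: localization in the bulk.} Let $\mathcal B$ be a finite union of compact intervals in the bulk, and let $z=x+i\eta$ with $x\in\mathcal B$. Put $b_z=g_{\bar z}(Q-h)g_zU$. The matrices $g_z$ and $g_{\bar z}$ differ by a unitary factor, and $\zeta^Tg_zU\to I/\omega$. Lemma \ref{lem:rmt}(b) therefore gives $\limsup_n\E\|b_z\|^2\le C/\eta^2$. Since $\nu\succeq D\mu$, we also have $-\im m_\nu(z)\succeq cI$. Here $c,C>0$ do not depend on $\eta$.

Multiply \eqref{eq:comm} on the left by the real matrix $\eta^3|g_z|^4$ and take imaginary parts. The term $QU$ disappears, and the left side becomes $\eta^3|g_z|^2\im b_z$. Multiply on the right by $\frac2{\pi x}(-\im m_\nu(z))^{-1}$ and integrate over $x\in\mathcal B$. For fixed $\eta$ this preserves $\equiv$, by dominated convergence. We get
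\[
f_\eta(G)\zeta\equiv\psi_\eta[U]+\int_{\mathcal B}\eta^3|g_z|^2\,\tilde b_z\,dx,\qquad
f_\eta(\lambda)=\frac2\pi\int_{\mathcal B}\frac{\eta^3\lambda\,dx}{x\,|z-\lambda|^4}.
\]
Here $\psi_\eta$ is deterministic, bounded and continuous, and $\|\tilde b_z\|\le C\|b_z\|$. Because $\int_\R|g_z|^4dx=\frac\pi2\eta^{-3}I$, the Cauchy--Schwarz inequality bounds the norm of the last matrix integral by $C\eta^{3/2}(\int_{\mathcal B}\|b_z\|^2dx)^{1/2}$. Thus
\[
|f_\eta(G)\zeta-\psi_\eta[U]|_{\cG}\le C\sqrt\eta ,
\]
while $f_\eta\to1_{\mathcal B}$ in $L^2(\mu)$ as $\eta\to0$.

Near zero, take a continuous $0\le f_0\le1$ supported in $[0,\delta]$ with $f_0(0)=1$. Then $f_0(G)\zeta-f_0(G)UD^{-1}=-f_0(G)X^T\beta D^{-1}$ has norm $O(\sqrt\delta)$. Choosing first $\mathcal B$ and $\delta$, and then $\eta$, makes $1-f_\eta-f_0$ arbitrarily small in $L^2(\mu)$. The limiting spectral measure of $\zeta$ is $D^{-1}\mu$. Hence
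\[
\inf_\psi|\zeta-\psi[U]|_{\cG}=0,
\]
where the infimum is over bounded continuous $\psi$.

\emph{Step 3: identification.} Suppose $|\zeta-\psi[U]|_{\cG}\le\delta$. For bounded continuous $\phi$, the matrix $\phi[U]$ is $\cG$-measurable. By Lemma \ref{lem:rmt}(a) and \eqref{eq:Rnu},
\[
\phi[U]^T(\zeta-\psi[U])\to\int\phi^T\nu(dx)(R_*-\psi).
\]
So every column of $R_*-\psi$ has norm at most $\delta$ in $L^2(\nu)$. Therefore $\limsup_k|\zeta-R_k[U]|_{\cG}\le(1+\sqrt d)\delta$, and $\delta$ is arbitrary.
\end{proof}

\begin{lemma}\label{lem:eig}
$P_ER_k[U]\equiv\kappa U$.
\end{lemma}
\begin{proof}
Put $V=X^T\Sigma^{-1}\Xi=U(I+\Theta)-\zeta$. Given $(O,X,E)$, the likelihood depends on $U$ only through $U^TU$ and $(P_EV)^TU$. So the conditional law of $U$ is invariant under the rotations of $E$ that fix $P_EV$. Since $\dim E\to\infty$, the component of $U$ orthogonal to the columns of $P_EV$ is $\equiv0$.

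The matrix $V-U\Theta$ has independent $N(0,\Theta/n)$ rows and is independent of $(U,E)$. Hence $V^TU\to\Theta$ and $V^TP_EV\to\Theta^2+\alpha\Theta$. It follows that $U\equiv P_EV(\Theta+\alpha I)^{-1}$, that is, $P_E\zeta\equiv\kappa U$. Now apply Lemma \ref{lem:key}.
\end{proof}

Let $P_U$ project onto the columns of $U$, put $P_\perp=I-P_U$, and let $E_0=E\cap U^\perp$. Given $(O,X,U)$, the space $E_0$ is uniform in $U^\perp$. Define $B=P_{E_0}/\alpha-P_\perp$. Then $\tau B\to0$ and
\begin{equation}\label{eq:B}
\frac{P_E}\alpha-I=B+\frac\kappa\alpha P_U,\qquad B^2=\frac\kappa\alpha P_\perp+\Big(\frac1\alpha-2\Big)B .
\end{equation}
Call a vector or matrix \emph{fixed} if it is a function of $(O,X,U)$ with norm bounded in probability. A \emph{word} is a vector $BA_1B\cdots A_{j-1}Bb$ with $j\ge1$, where $b$ and the $A_i$ are fixed and $\tau A_i\to0$. A matrix is \emph{white} if its columns are finite sums of words. A matrix is \emph{admissible} if it equals $b+\psi[N]$ with $b$ fixed, $N$ white, and $\psi$ bounded and continuous with $\int\psi\,d\mu=0$.

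\begin{lemma}\label{lem:word}
Let $b,A$ be fixed, $N,N'$ white, and $c,c'$ admissible. Then $Bc$ is white, and
\begin{gather*}
b^TN\to0,\qquad N^TAN'-(\tau A)N^TN'\to0,\\
(Bc)^TBc'-\tfrac\kappa\alpha c^TP_\perp c'\to0,\qquad c^TP_{E_0}c-\alpha c^TP_\perp c\to0 .
\end{gather*}
\end{lemma}
\begin{proof}
That $Bc$ is white is immediate. The entries of $b^TN$, $N^T(A-\tau A)N'$ and $c^TBc'$ are sums of inner products of a fixed vector with a word. By \eqref{eq:B}, it suffices to show that such products tend to zero.

Condition on $(O,X,U)$ and write $B=TB_0T^T$ with $T$ Haar on $U^\perp$. Evaluate the word from the right, revealing $T^T$ and $T$ only on the vectors met. We may assume that their norms stay bounded below, since otherwise the word is negligible. Given the revealed values, $T$ is Haar between the orthogonal complements of the revealed spans. So an input that is asymptotically orthogonal to the revealed span on its side returns its norm times $g+o_P(1)$, where $g\sim N(0,I/n)$ is independent of the past.

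The next input is a multiple of $B_0g$ or of $P_\perp A_ig$, up to $o_P(1)$. It is asymptotically orthogonal to $g$ because the normalized trace tends to zero, and to earlier vectors by independence. By induction, the word is a bounded multiple of a fresh Gaussian vector up to $o_P(1)$, which proves the claim.
\end{proof}

For $S\succ0$ put
\[
M_k=\int(R_k+S)^{-1}d\mu,\qquad \psi_k=(R_k+S)^{-1}M_k^{-1}-I .
\]
Then $\int\psi_k\,d\mu=0$, and $\psi_k$ converges boundedly to $\psi=(R_*+S)^{-1}M(S)^{-1}-I$.

\begin{lemma}\label{lem:step}
Let $y=US+N$, with $N$ white and $N^TN\approx S_1\preceq S$. Then $c=\psi_k[y]$ is admissible, $U^Tc\approx\cF(S)$, and $c^TP_\perp c\approx C$ for a deterministic $C\preceq\cF(S)$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:word}, $U^Tc\approx\int\nu S\psi$ and $c^Tc\approx\int\psi^T(S\nu S+S_1\mu)\psi$. Write $M=M(S)$. By \eqref{eq:Rnu},
\[
\int\nu S\psi=(I-M)M^{-1}-S=\cF(S).
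\]
Also $S\nu S+S\mu=(R_*+S)\nu S$. Since $\int\psi\,d\mu=0$,
\[
\int\psi^T(S\nu S+S\mu)\psi=\int(M^{-1}-S-R_*)\,\nu S\psi=(\cF(S)+I)\cF(S).
\]
Subtract $c^TP_Uc\approx\cF(S)^2$ and use $S_1\preceq S$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
\emph{Step 1: the estimable part of $U$.} We construct admissible matrices $c_t$ with
\begin{equation}\label{eq:ind}
c_t\equiv U(\Gamma_t+I)-R_k[U],\qquad U^Tc_t\approx\Gamma_t,\qquad c_t^TP_\perp c_t\approx C_t\preceq\Gamma_t .
\end{equation}
For $t=0$ take $c_0=U(\Gamma_0+I)-R_k[U]$; the last two relations follow from \eqref{eq:Rnu}. Given $c_t$, Lemma \ref{lem:eig} yields $P_Ec_t\equiv U(\Gamma_t+\alpha I)$. Put $S=\kappa\Gamma_t/\alpha\succ0$ and $y=US+Bc_t$. By \eqref{eq:B},
\[
y\approx P_Ec_t/\alpha-c_t\equiv(R_k+S)[U].
\]
Hence
\[
c_{t+1}:=\psi_k[y]\equiv UM_k^{-1}-(R_k+S)[U]\equiv U(\Gamma_{t+1}+I)-R_k[U].
\]
Lemmas \ref{lem:word} and \ref{lem:step} give the other two relations in \eqref{eq:ind}.

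Put $\widehat U=P_Ec_t(\Gamma_t+\alpha I)^{-1}$. Its columns lie in $E$, and
\begin{equation}\label{eq:Uhat}
U\equiv\widehat U,\qquad \widehat U^T\widehat U\approx C'\preceq\Gamma_t(\Gamma_t+\alpha I)^{-1}.
\end{equation}

\emph{Step 2: from $U$ to Fisher's criterion.} Put the uniform prior on $(O,U)$ in $\cP$, and let $\bar m\sim N(0,(C_0I-\Sigma)/n)$ with $C_0\ge\|\Sigma\|$. The grand sample mean is then independent of $(O,U,X)$, so it only randomizes the procedure.

Take the auxiliary model with $\ell$ more columns than \eqref{eq:model} and with $\dim E=K-1+\ell$. Let $T$ be a uniform orthonormal $\ell$-frame of $E$, independent of everything else given $E$. Compute $\widehat W$ from the restriction of $X$ to $T^\perp$. By Lemma \ref{lem:cont}, it suffices to bound $\cI(\widehat W)$ in probability in this model. We may assume that $\widehat W$ has orthonormal columns.

Let $\varpi=(\dim E/\ell)^{1/2}$. The map $\varpi T^T$ preserves inner products of unit vectors of $E$ that are independent of $T$, with mean square error $O(1/\ell)$. Let $r$ be a column of $U-\widehat U$, and let $r'$ be a conditionally independent copy given $(X,E)$. Put $\Delta=\E[rr^T\mid X,E]$. Then
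\[
\E(r^Tr')^2=\E\|\Delta\|_F^2\le(\E\|\Delta\|)^{1/2}(\E|r|^6)^{1/2},
\]
and $\limsup_n\E\|\Delta\|=|r|_\cG^2$. For every unit vector $F\in\R^\ell$ computed from $(X,E,T)$,
\[
\E(\varpi F^TT^Tr)^2\le\E\|\varpi^2T^T\Delta T\|_F\le\{2\E(r^Tr')^2+C/\ell\}^{1/2}.
\]
By \eqref{eq:Uhat}, this vanishes as $n\to\infty$ and then $k\to\infty$.

Apply this to the normalized columns of the observable matrix $Y=\varpi T^TX^T\widehat W$. Put $A=\widehat W^T\Xi$. The noise in $XT$ is independent of $\widehat W$ given $(O,U,E,T)$. So, up to errors that vanish in probability in the same iterated limit,
\[
Y^TY=AA^T+\alpha\widehat W^T\Sigma\widehat W,\qquad Y^T(\varpi T^T\widehat U)=Y^T(\varpi T^TU)=A .
\]
Project $\varpi T^T\widehat U$ onto the columns of $Y$. With $\cI=\cI(\widehat W)$, Bessel's inequality and \eqref{eq:Uhat} give
\[
\cI(\cI+\alpha I)^{-1}=A^T(AA^T+\alpha\widehat W^T\Sigma\widehat W)^{-1}A\preceq\Gamma_t(\Gamma_t+\alpha I)^{-1}+o_P(1).
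\]
Subtracting from $I$ and inverting yields $\cI\preceq\Gamma_t+o_P(1)$. Finally, let $t\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{th:attain}}\label{app:D}

We use the following result of Bandeira, Boedihardjo and van Handel \cite{bbvh}. Let $Y=A_0+\sum g_iA_i$ be a self-adjoint $m\times m$ matrix with independent standard Gaussian $g_i$. Let $Y_{\rm free}$ be obtained by replacing the $g_i$ with free semicircular variables. Put $\sigma^2=\|\sum A_i^2\|$, and let $v^2$ be the norm of the covariance matrix of the entries of $Y$. With probability at least $1-e^{-u^2}$, the spectrum of $Y$ lies within $C\{\sqrt{v\sigma}(\log m)^{3/4}+vu\}$ of the spectrum of $Y_{\rm free}$.

\begin{lemma}\label{lem:gap}
Let $\phi$ be a bounded continuous symmetric matrix function with $\phi\succeq cI$, $c>0$, and let $M=\int\phi^{-1}d\mu$. Uniformly over $a\in E_0^d$,
\[
\tr a^T\phi[a]\ge\kappa\tr(aM^{-1}a^T)-o_P(1)\|a\|_F^2 .
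\]
\end{lemma}
\begin{proof}
Condition on $(O,X,U)$. Let $\Phi$ be the operator $a\mapsto\phi[a]$ on $\R^n\otimes\R^d$. The normalized partial trace of $\Phi^{-1}$ over $\R^n$ tends to $M$. After a congruence in $\R^d$, we may assume that this partial trace equals $I$. We must then show that $\Phi\succeq\kappa-o_P(1)$ on $E_0^d$.

Realize $E_0$ as $U^\perp\cap\ker N$, where $N$ is $(n-\dim E)\times n$ with independent $N(0,1/n)$ entries. For $u>0$, let $\mathcal A$ be $\Phi^{1/2}$ stacked on top of $uN\otimes I$. As in \cite{lehner}, represent the semicircular variables as $l_{ji}+l_{ji}^*$, with creation operators $l_{ji}$. Then $N_{\rm free}=L_1+L_2^*$, where
\[
L_1=n^{-1/2}\sum\mathsf e_{ji}\otimes l_{ji},\qquad L_2=n^{-1/2}\sum\mathsf e_{ij}\otimes l_{ji},
\]
and the $\mathsf e_{ji}$ are matrix units. We have $L_1^*L_1=\kappa_nI$ with $\kappa_n\to\kappa$, and $L_2^*\Phi^{-1}L_2=I$. Therefore
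\[
\sqrt{\kappa_n}\,|a|=|L_1a|\le|N_{\rm free}a|+|\Phi^{1/2}a|\le(1+u^{-2})^{1/2}|\mathcal A_{\rm free}a| .
\]

Apply \cite{bbvh} to $Y=\left(\begin{smallmatrix}-I&\mathcal A^T\\ \mathcal A&I\end{smallmatrix}\right)$, for which $\sigma=O(1)$ and $v=O(n^{-1/2})$. Its spectrum avoids $(-1,1)$, and the negative part is $\{-\sqrt{1+x}:x\in\operatorname{sp}(\mathcal A^T\mathcal A)\}$. The same holds in the free model. Hence $\mathcal A^T\mathcal A\succeq\kappa/(1+u^{-2})-o_P(1)$. Restrict to $E_0^d$ and let $u\to\infty$.
\end{proof}

The next lemma is a form of generalized cross-validation \cite{cw}. Let $\phi$ be a real matrix function whose entries are finite linear combinations of functions $(z-x)^{-1}$ with $z$ nonreal. Define $\tilde\phi$ by replacing each $(z-x)^{-1}$ with $\omega(z)^{-1}(z-x)^{-1}$, and put $\phi^\circ=\phi-\int\phi\,d\mu$.

\begin{lemma}\label{lem:gcv}
Let $y=US+N$, with $N$ white and $N^TN\to S_1$. Put $F=X\tilde\phi[y]$ and $c=\phi^\circ[y]$. Then $\Xi^TF-U^Tc\to0$ and $F^T\Sigma_tF-c^Tc\to0$.
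\end{lemma}
\begin{proof}
These are linear and quadratic forms in $y$ with fixed coefficients. By Lemma \ref{lem:word}, we may replace $N$ by an independent matrix with independent $N(0,S_1/n)$ rows. Condition on $O$. By the Poincar\'e inequality it suffices to compare expectations, and by bilinearity it suffices to treat resolvents.

Let $\mathsf x$ be the first column of $X$, and let $\mathsf u^T,\mathsf y^T$ be the first rows of $U,y$. Put $F_z=Xg_zy$, and let $F_z'$ be the same matrix computed without the first observation. The Schur complement formula and the resolvent identity give
\begin{gather*}
(g_zy)_{1\cdot}=(g_z)_{11}(\mathsf y^T+\mathsf x^TF_z'),\\
F_z-F_z'=(z-XX^T)^{-1}\mathsf x(\mathsf y^T+\mathsf x^TF_z').
\end{gather*}
Thus $F_z-F'_z\to0$. By rotation invariance of $G$, $(g_z)_{11}\to1/\omega$. So the first row of $(g_z-1/\omega)y$ is $\mathsf x^TF'_z/\omega+o_{L^2}(n^{-1/2})$. The observations are exchangeable, and $F_z'$ is independent of $(\mathsf x,\mathsf u)$. The claims follow from $n\E\,\mathsf u\mathsf x^T=\Xi^T$ and $n\E\,\mathsf x\mathsf x^T=\Sigma_t$.
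\end{proof}

\begin{proof}[Proof of Theorem \ref{th:attain}]
By equivariance, the law of $\cI(\widehat W_{SF})$ is constant on $\cP$. Theorem \ref{th:upper} therefore gives the upper bound. For the lower bound we first show that $\cI(\cV)\succeq\Gamma_*-o_P(1)$. By Lemma \ref{lem:cont}, we may do so in the auxiliary model. Put $S=\kappa\Gamma_*/\alpha$, and assume first that $S\succ0$.

\emph{Step 1: an approximate eigenvector.} Set $y_0=US$ and $y_{t+1}=US+B\psi_k[y_t]$. Then $y_t=US+N_1+\dots+N_t$, where $N_1=B\psi_k[US]$ and $N_{j+1}=B\psi_k[N_j]$ are white. By Lemma \ref{lem:word} and induction, each $N_j^TN_j$ has a deterministic limit, and $N_i^TN_j\to0$ for $i\ne j$. Write $N_j^TN_j\approx S_j$. Since $\kappa\cF(S)/\alpha=S$, Lemma \ref{lem:step} and induction give $S_1+\dots+S_t\preceq S$. Hence $S_t\to0$.

Write $\simeq$ for equality up to errors that vanish as $n$, then $k$, then $t$ tend to infinity. Put $y=y_t$, $c=\psi_k[y]$ and $a=(R_k+S)^{-1}[y]=(c+y)M_k$. By \eqref{eq:B} and $U^Tc\approx\Gamma_*$,
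\[
y\simeq y_{t+1}\simeq P_Ec/\alpha-c .
\]
Thus $a\simeq P_Ec\,M(S)/\alpha\simeq P_Ea$. By \eqref{eq:fixS},
\[
P_Ey\simeq\frac\kappa\alpha P_Ec\simeq\kappa aM(S)^{-1}=a(\kappa I+S).
\]
Since $R_k[a]=y-aS$, we obtain $P_ER_k[a]\simeq\kappa a$.

\emph{Step 2: a spectral gap.} By Lemma \ref{lem:F}(c), $\cF(S/2)\succ\cF(S)/2=\alpha S/(2\kappa)$. Equivalently,
\[
\kappa M(S/2)^{-1}-S/2\succ\kappa I .
\]
Apply Lemma \ref{lem:gap} to $R_k+S/2$. There is $\delta_0>0$ such that, for every large $k$ and with probability tending to one, $\tr b^TR_k[b]\ge(\kappa+\delta_0)\|b\|_F^2$ for all $b\in E_0^d$. This subspace has codimension $d^2$ in $E^d$. So the operator $b\mapsto P_ER_k[b]$ has at most $d^2$ eigenvalues below $\kappa+\delta_0$. By Step 1, $a\simeq a_0$ for some $a_0$ in the span of their eigenvectors. For fixed $k$ and large $n$, SFLDA computes all these eigenvectors.

\emph{Step 3: the features.} Given $\delta>0$, choose $\phi$ as in Lemma \ref{lem:gcv} within $\delta$ of $\psi$ in $L^2(\tr\nu)$. This choice does not depend on $t$ or $k$. Put $F=X\tilde\phi[y]$. Lemmas \ref{lem:step} and \ref{lem:gcv} give, for large $k$ and with probability tending to one,
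\[
\Xi^TF=\Gamma_*+O(\delta),\qquad F^T\Sigma F=F^T\Sigma_tF-F^T\Xi\Xi^TF\preceq\Gamma_*+O(\delta).
\]
By Step 2, $F\simeq X\tilde\phi[(R_k+S)[a_0]]$. Fix $t$ and then $k$ large, and approximate the continuous function $(R_k+S)\tilde\phi$ uniformly by polynomials on a fixed interval that contains the spectrum of $G$ with probability tending to one. Then $F$ is within $\delta$ of a matrix $F_0$ with columns in $\cV$, with probability tending to one. Completing the square gives
\[
\cI(\cV)\succeq\Xi^TF_0+F_0^T\Xi-F_0^T\Sigma F_0\succeq\Gamma_*-O(\delta).
\]

\emph{Step 4: singular $S$.} Let $e\in\ker S$. By \eqref{eq:fixS}, $e^TM(S)e=|e|^2$. On the other hand,
\[
I-M(S)=\nu_s(\R)+\int\rho S^{1/2}(I+S^{1/2}\rho S^{1/2})^{-1}S^{1/2}\rho\,d\mu .
\]
Hence $\nu_se=0$, and $S\rho e=0$ holds $\mu$-almost everywhere. So $\nu$ and $R_*$ are block diagonal with respect to $\operatorname{ran}S\oplus\ker S$.

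Let $P_0$ project onto $\ker S$, and repeat Steps 1 to 3 with filters that approximate $R_*+2P_0$. Lemma \ref{lem:step} remains valid, because its integrals involve only the block $\operatorname{ran}S$, on which nothing has changed and $S$ is invertible. Also $yP_0\approx cP_0\approx aP_0\approx0$, so Step 1 uses \eqref{eq:fixS} only on that block. On $\ker S$ the modified $M(S/2)$ is at most $I/2$, so the strict inequality of Step 2 holds there as well. The conclusion of Step 3 follows.

\emph{Step 5: selection of $d$ directions.} Return to model \eqref{eq:model}. Let $W$ be an orthonormal basis of $\cV$, and let $X_b'$, $X_w'$ be the reserved columns. Their noise is independent of $\cV$, and $\dim\cV=O(\log^3n)=o(\ell)$. Hence, in operator norm,
\begin{align*}
\tfrac K\ell W^TX_b'X_b'^TW&=W^T(\Sigma_b+\alpha\Sigma)W+o_P(1),\\
\tfrac n\ell W^TX_w'X_w'^TW&=W^T\Sigma W+o_P(1).
\end{align*}
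So the normalized empirical Fisher criterion equals $\tr\cI+\alpha d+o_P(1)$, uniformly over the $d$-dimensional subspaces of $\cV$. Since $\Sigma_b$ has rank $d$, the maximum of $\tr\cI$ over these subspaces is $\tr\cI(\cV)$. Thus $\cI(\cV)-\cI(\widehat W_{SF})$ is positive semidefinite with trace $o_P(1)$. If $\dim\cV<d$, the method keeps all of $\cV$ and nothing is lost. This completes the proof.
\end{proof}

\end{document}
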